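# Active Detection with Dependent Labels: Tight Bounds under Delta-Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An active detector proposes candidate objects to an expert and uses the answers to explain the votes of a base detector. Chen et al. (2014) showed that, with independent labels, the greedy detector reaches expected coverage $Q-\beta$ within $k(\ln(Q/\beta)+1)$ queries, where $k$ is the optimal worst-case cost of reaching $Q$. Independence rules out even the knowledge that a region contains exactly one object. How much of the guarantee survives when both the detector and the optimum can use such knowledge?

We answer this question when the feasible labelings form a *delta-matroid*, a class that includes count constraints on disjoint regions and the supports of all strongly Rayleigh priors. For every prior on such a family, greedy needs at most $\lceil k(\ln k+2)\ln(Q/\beta)\rceil$ queries, although adaptive submodularity can fail. We construct vote graphs, with exactly one object per region, on which it needs at least $k(\ln k-\frac12)\ln(Q/\beta)$. We also show that the order $k\ln k\ln(Q/\beta)$ is optimal among all policies that access the instance through polynomially many oracle calls on short partial labelings. If each hypothesis may lie in two exactly-one constraints, the cost of greedy can be exponential in $k$.

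## 1. Introduction

When an object detector is unreliable, a human expert can verify its proposals one at a time. Chen et al. (2014) model this process as a coverage problem on a bipartite graph of votes and hypotheses. Their guarantee has an unusual form: the detector is judged by its *expected* coverage under a prior, while its cost is compared with the best *worst-case* cost. The prior is assumed to be factorial, which makes the objective adaptive submodular.

Detection tasks often come with information that a factorial prior cannot express. In the experiments of Chen et al., every forest image contains a nest, and no video frame contains more than eight pedestrians. A tracker may know that exactly one of several windows contains its target. Such constraints change the problem in two ways:

1. A rejection makes competing hypotheses more likely. Expected gains can therefore grow over time, and adaptive submodularity is lost.
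2. The benchmark becomes stronger. An optimal policy can force a valuable but improbable detection by eliminating its alternatives.

In this paper, we determine what these effects cost the greedy detector when the constraints satisfy an exchange axiom. The cost is a factor $\ln k+O(1)$, where $k$ is the optimal worst-case number of queries. It does not otherwise depend on the number of hypotheses, the number of feasible labelings, or the prior.

Our contributions are the following:

- We extend the guarantee of Chen et al. to every prior on a delta-matroid, losing a factor $\ln k+2$ (Theorem 3).
- We give examples on which greedy loses a factor $\ln k-\frac12$ (Theorem 5).
- We prove that polynomial lookahead cannot remove the logarithm, in an oracle model with short calls (Theorem 6).
- We show that the guarantee extends neither to overlapping exactly-one constraints nor to the average-case benchmark (Propositions 7 and 8).

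## 2. Related Work

**Cover under diminishing returns.** The analysis of Chen et al. (2014) follows Golovin & Krause (2011). Later bounds for adaptive submodular cover, such as those of Al-Thani et al. (2022), keep the assumption that expected gains never increase. Yuan & Tang (2022) assume instead that worst-case gains never increase. They show that their algorithm can fail without this assumption, using non-uniform costs and two mutually exclusive items. A single exactly-one constraint can violate both assumptions.

**Cover with dependent labels.** For an arbitrary family $\mathcal Y$ of labelings and an integer objective, Guillory & Bilmes (2010) obtain a worst-case ratio of $O(\log(Q|\mathcal Y|))$. Grammel et al. (2016) and Navidi et al. (2020) obtain analogous ratios for expected cost. These algorithms achieve full coverage, but they work from a list of scenarios. Under count constraints, $\log|\mathcal Y|$ can be linear in the number of hypotheses, and the ratios then say nothing. Tang (2019) and Fujii & Sakaue (2019) give guarantees in terms of numerical measures of the departure from independence or adaptive submodularity. Our assumption concerns only which labelings are possible. To our knowledge, no earlier result gives a ratio depending only on $k$ and $Q/\beta$ for this class.

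**Matroids and online decisions.** Delta-matroids, and the observation in Lemma 1, go back to Bouchet (1987). Our potential function integrates the parametric problem behind the principal partition of a matroid (Fujishige, 2009). It is related in spirit to the water levels that Hathcock et al. (2024) use for online assignment. The game we analyze is different: decisions are integral and irrevocable, and their cost is charged to the number of elements presented.

## 3. Active Detection as a Constrained Coverage Problem

**Votes and hypotheses.** We use the model of Chen et al. (2014). A bipartite graph joins voting elements $v\in\mathcal V$ to $n$ hypotheses $h\in\mathcal H$. Each edge has a weight $w_{vh}\ge0$ and belongs to a cluster. Querying $h$ reveals a label $y_h\in\{+1,-1\}$, and we write $\mathbf y_{\mathcal A}$ for the hypothesis–label pairs observed on a set $\mathcal A$.

Let $n_{vh}$ count the rejected hypotheses that have an edge in the cluster of $(v,h)$. For a discount $\gamma\in[0,1]$, the objective is

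$$F(\mathbf y_{\mathcal A})=\sum_{(v,h)}\min\Big\{w_{vh},\ (1-\gamma^{n_{vh}})w_{vh}+\max_{(h',+1)\in\mathbf y_{\mathcal A}}w_{vh'}\Big\},$$

with $0^0=1$ and $\max\emptyset=0$. It is monotone and submodular on hypothesis–label pairs (Chen et al., 2014, Lemma 1), and $F(\emptyset)=0$. Our upper bound uses only these properties.

In all our examples, every edge is its own cluster, and each voting element $v$ divides a *mass* $\nu(v)$ equally among its edges. Then $v$ contributes $\nu(v)$ to $F$ if it has a confirmed neighbor. Otherwise it contributes

$$\nu(v)\,(1-\gamma)\,\frac{\#\{\text{rejected neighbors of }v\}}{\deg v}.\tag{3.1}$$

**Feasible labelings.** Let $\mathcal Y\subseteq\{+1,-1\}^{\mathcal H}$ be nonempty. It is a *delta-matroid* if it satisfies the following exchange axiom:

> If $\mathbf y,\mathbf y'\in\mathcal Y$ differ at $h$, then they differ at some $h'$, possibly equal to $h$, such that flipping $\mathbf y$ on the set $\{h,h'\}$ gives a member of $\mathcal Y$.

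Examples include the set of all labelings, the bases of a matroid, and the labelings that obey lower and upper bounds on the number of true hypotheses in disjoint groups. The support of every strongly Rayleigh distribution is a delta-matroid (Brändén, 2007). This covers determinantal point processes with symmetric kernels (Borcea et al., 2009).

**The sequential decision problem.** Fix a quota $Q>0$ that is attainable under every $\mathbf y\in\mathcal Y$. Let $\mathsf{OPT}_{wc}$ be the least $k$ such that some deterministic policy reaches $F\ge Q$ within $k$ queries for every $\mathbf y\in\mathcal Y$.

Given a prior $P$ with $P(\mathcal Y)=1$, the *greedy detector* queries an unqueried hypothesis that maximizes

$$\Delta(h\mid\mathbf y_{\mathcal A})=\mathbb E\big[F(\mathbf y_{\mathcal A}\cup\{(h,Y_h)\})-F(\mathbf y_{\mathcal A})\ \big|\ \mathbf y_{\mathcal A}\big].$$

This is the criterion in Eq. 4.5 of Chen et al. It needs only the posterior probability of each hypothesis. For $0<\beta<Q$, let $C_{greedy}$ be the least $t$ such that the expected coverage after $t$ queries is at least $Q-\beta$.

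## 4. The Greedy Detector under Constraints

We first treat unconstrained labels, which shows where constraints cause difficulty. Section 4.2 overcomes the difficulty, and Section 4.3 derives the guarantee.

Throughout, fix observations $\mathbf y_{\mathcal A}$ of positive probability, and let $\mathcal U=\mathcal H\setminus\mathcal A$. Write $\Delta^*=\max_{h\in\mathcal U}\Delta(h\mid\mathbf y_{\mathcal A})$, with $\Delta^*=0$ if $\mathcal U$ is empty. Of the two labels of $h\in\mathcal U$, call the one with the smaller marginal gain *low* and the other *high*, breaking ties arbitrarily. Let $x_h$ be the posterior probability of the high label. Since gains are nonnegative,

$$\text{low gain of }h\le\Delta^*,\qquad x_h\cdot(\text{high gain of }h)\le\Delta^*.\tag{4.1}$$

### 4.1. Unconstrained Labels

Suppose all labelings are feasible. Run an optimal policy, answering on $\mathcal A$ with the recorded labels and elsewhere with the low labels. It reaches $Q$ within $k=\mathsf{OPT}_{wc}$ queries, so submodularity gives $Q-F(\mathbf y_{\mathcal A})\le k\Delta^*$. This is the adversary argument of Guillory & Bilmes (2010), and it holds for any prior.

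With constraints, a run of low answers may force a high answer whose probability is tiny and whose gain is far above $\Delta^*$. The adversary must therefore concede some high answers early, without knowing which queries will follow.

### 4.2. The General Case with Exchange Constraints

For each $\mathbf y\in\mathcal Y$ consistent with $\mathbf y_{\mathcal A}$, take the set of hypotheses in $\mathcal U$ that have their high label. Let $\mathcal S$ be the family of these sets.

**Lemma 1.** *If $\mathcal Y$ is a delta-matroid, then the minimum-size members of $\mathcal S$ are the bases of a matroid, and every member of $\mathcal S$ contains a basis.*

*Proof.* Let $B\in\mathcal S$ have minimum size, let $S\in\mathcal S$, and let $e\in B\setminus S$. The exchange axiom gives $f\in B\triangle S$ with $B\triangle\{e,f\}\in\mathcal S$. Minimality forces $f\in S\setminus B$, so $B-e+f$ also has minimum size. When $S$ has minimum size, this is the basis exchange axiom. For general $S$, repeating the exchange moves $B$ inside $S$. □

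For a matroid on $\mathcal U$, define $\rho(S)=\min_{B\text{ a basis}}|B\cap S|$. The number of high labels in $S$ is always at least $\rho(S)$, by Lemma 1. Taking posterior expectations gives

$$x(S):=\sum_{h\in S}x_h\ \ge\ \rho(S)\qquad\text{for all }S\subseteq\mathcal U.\tag{4.2}$$

The next lemma is our main tool.

**Lemma 2.** *Let a matroid on $\mathcal U$ and a vector $x\ge0$ satisfy (4.2), and let $k\ge1$ be an integer. There is a deterministic rule that answers any adaptive sequence of at most $k$ distinct elements, each with "in" or "out", such that:*

1. *some basis contains every element answered "in" and no element answered "out";*
2. *the elements answered "in" have $x_e>0$ and satisfy $\sum_e 1/x_e\le k(1+\ln k)$.*

The idea is to track how far the unanswered elements are from satisfying (4.2) with its right side scaled by $\theta$, for all $\theta\in[0,1]$ at once. Violations at smaller $\theta$ receive exponentially larger weights. Whenever answering "out" would raise the weighted violation too much, answering "in" lowers it by enough to pay for all but $1+\ln k$ of the price $1/x_e$. The proof is in Appendix A.

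### 4.3. The Performance Guarantee

**Theorem 3.** *Let $F$ be monotone submodular with $F(\emptyset)=0$, let $\mathcal Y$ be a delta-matroid, and let $P$ be any prior with $P(\mathcal Y)=1$. Put $k=\mathsf{OPT}_{wc}$ and $K=k(\ln k+2)$. The coverage $F_t$ of the greedy detector after $t$ queries satisfies*

$$Q-\mathbb E[F_t]\le Q(1-1/K)^t.$$

*In particular,*

$$C_{greedy}\le\big\lceil k(\ln k+2)\ln(Q/\beta)\big\rceil.$$

*Proof.* Fix $\mathbf y_{\mathcal A}$ as above, and run an optimal policy from the start for at most $k$ queries. Answer queries in $\mathcal A$ with their recorded labels. Answer queries in $\mathcal U$ by Lemma 2, applied to the matroid of Lemma 1, reading "in" as high and "out" as low.

Every basis belongs to $\mathcal S$, so the answers agree with a member of $\mathcal Y$. The policy's observations $\mathbf y_{\mathcal B}$ therefore satisfy $F(\mathbf y_{\mathcal B})\ge Q$. By monotonicity, submodularity and (4.1),

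$$Q-F(\mathbf y_{\mathcal A})\le F(\mathbf y_{\mathcal A}\cup\mathbf y_{\mathcal B})-F(\mathbf y_{\mathcal A})\le k\Delta^*+\sum_{h\text{ in}}\frac{\Delta^*}{x_h}\le K\Delta^*.$$

Averaging over the greedy detector's observations gives $\mathbb E[F_{t+1}-F_t]\ge(Q-\mathbb E[F_t])/K$. The claim follows by induction. □

**Corollary 4.** *Suppose also that $F$ and $Q$ are integral, and run greedy on $\min\{F,Q\}$. It reaches $Q$ within $\lceil K\ln(Q/\beta)\rceil$ queries with probability at least $1-\beta$. Its expected cost of reaching $Q$ is at most $K(\ln Q+1)+1$.*

*Proof.* Truncation preserves the assumptions of Theorem 3 and the value of $\mathsf{OPT}_{wc}$. By Markov's inequality, the quota is unmet after $t$ queries with probability at most $\min\{1,Q(1-1/K)^t\}$. This gives the first claim. For the second, sum over $t\ge0$, splitting at $\lceil K\ln Q\rceil$. □

## 5. Lower Bounds

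We now examine four ways in which one might hope to improve Theorem 3. All results in this section hold for every $\gamma\in[0,1]$. Write $H_j=\sum_{r\le j}1/r$ and

$$\Lambda_k=\sum_{j=1}^kH_j=(k+1)H_k-k.$$

Since $H_k\ge\ln k+\frac12$, we have $\Lambda_k>k(\ln k-\frac12)+1$ for $k\ge2$.

**A sharper analysis of greedy.** Only the additive constant in $\ln k+2$ can be improved.

**Theorem 5.** *For every $k\ge2$ and every ratio $Q/\beta>1$, there is an instance with binary votes and $\mathsf{OPT}_{wc}=k$ on which*

$$C_{greedy}\ge k\big(\ln k-\tfrac12\big)\ln(Q/\beta).$$

*Its hypotheses are partitioned into groups, $\mathcal Y$ requires exactly one true hypothesis per group, and $P$ has support $\mathcal Y$ and is independent across groups.*

The construction combines harmonic probabilities with the geometric decoys familiar from greedy set cover (Johnson, 1974).

*Proof.* Choose a rational $\Lambda$ with $k(\ln k-\frac12)+1\le\Lambda<\Lambda_k$, and an integer $T\ge(\Lambda-1)\ln(Q/\beta)$. Set

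$$q_s=\Lambda^{-1}(1-1/\Lambda)^{s-1}\quad(1\le s\le T),\qquad q_{T+1}=(1-1/\Lambda)^T.$$

The voting elements form a $k\times(T+1)$ grid in which $v_{i,s}$ has mass $H_iq_s$. The quota is the total mass $Q=\Lambda_k$. There are three kinds of groups.

- For each $j\le k$, there is a group $\{h_{j,1},\dots,h_{j,j}\}$. Hypothesis $h_{j,r}$ is true with probability $1/(rH_j)$ and is adjacent to all of rows $j-r+1,\dots,j$.
- For each $s\le T$, there is a singleton group $\{d_s\}$. The decoy $d_s$ is always true and is adjacent to all of column $s$.
- There is one padding group of $D\ge k$ equally likely hypotheses, each adjacent to the whole grid.

*The optimum.* Start with $j=k$. Query $h_{j,1},h_{j,2},\dots$ until some $h_{j,r}$ is confirmed, replace $j$ by $j-r$, and repeat until $j=0$. Each phase covers as many rows as it uses queries, so $k$ queries suffice.

Conversely, let every $h_{j,1}$ be true, and reject every padding hypothesis among the first $k-1$ queries. After these queries, some $v_{i,T+1}$ has no confirmed neighbor and fewer than $D$ rejected ones. By (3.1), it is not fully covered. Hence $\mathsf{OPT}_{wc}=k$.

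*The greedy run.* Suppose greedy has queried $d_1,\dots,d_t$ for some $0\le t<T$, and let $R=(1-1/\Lambda)^t$. The posterior equals the prior, and row $i$ has uncovered mass $H_iR$. By (3.1), any rejection gains at most $\Lambda_kR/D$.

Confirming $h_{j,r}$ gains at most $rH_jR$, so its expected gain is at most $R+\Lambda_kR/D$. A padding hypothesis has expected gain at most $2\Lambda_kR/D$. The decoy $d_{t+1}$ gains $(\Lambda_k/\Lambda)R>R$, and later decoys gain less. For large enough $D$, the unique greedy choice is therefore $d_{t+1}$.

After $t\le T$ queries, the uncovered mass is thus $Q(1-1/\Lambda)^t\ge Qe^{-t/(\Lambda-1)}$. This exceeds $\beta$ whenever $t<(\Lambda-1)\ln(Q/\beta)$.

Finally, all weights are rational. Scale them to integers, and replace each voting element whose edges have weight $w$ by $w$ copies with unit edges. The votes are now binary, and $F$ has only been rescaled. □

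**A better detector.** A policy that knows the groups above can exploit them. We show that lookahead cannot discover such structure in general.

An *$n^c$-call policy* may be randomized and may use unlimited computation. Apart from querying the expert, it accesses the instance through at most $n^c$ oracle calls. A call specifies any partial labeling $\mathbf y_{\mathcal A}$ with $|\mathcal A|\le n^{1/4}$. It returns $F(\mathbf y_{\mathcal A})$, $P(\mathbf y_{\mathcal A})$, and whether $\mathbf y_{\mathcal A}$ extends to a member of $\mathcal Y$. For a fixed query budget, large $n$ and suitable $c$, this model includes greedy, lookahead of any fixed depth, and polynomially many greedy rollouts.

**Theorem 6.** *Fix integers $c\ge1$ and $k\ge(4c+1)^2$, and a ratio $Q/\beta>1$. Put $m=\lfloor k/(4c+1)^2\rfloor$. For infinitely many $n$, there is a family of instances with $n$ hypotheses, delta-matroid constraints and $\mathsf{OPT}_{wc}\le k$ such that the following holds. Every $n^c$-call policy that makes at most $\Lambda_m\ln(Q/\beta)$ expert queries has expected coverage below $Q-\beta$ on some instance of the family.*

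For fixed $c$, we have $\Lambda_m=\Omega(k\ln k)$. Thus Theorem 3 has the optimal order in this model. The proof, in Appendix A, hides the useful hypotheses behind parity conditions on both the votes and the labels.

**More general constraints.** The exchange axiom can fail once groups overlap, and the guarantee can then fail badly.

**Proposition 7.** *For every $k\ge3$, there is an instance defined by exactly-one constraints, with each hypothesis in at most two of them, such that $\mathsf{OPT}_{wc}\le k$ and $C_{greedy}\ge2^{k-3}$ for $\beta=Q/2$.*

In contrast, suppose $\mathcal Y$ is defined only by forbidding certain pairs from both being true, as in non-maximum suppression. Declaring true exactly the hypotheses of posterior probability above $\frac12$ is then feasible, and each chosen label gains at most $2\Delta^*$. The proof of Theorem 3 goes through with $K=2k$, however the pairs overlap.

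**A stronger benchmark.** Finally, $\mathsf{OPT}_{wc}$ cannot be replaced by the optimal expected cost.

**Proposition 8.** *For every $m\ge2$, there is an instance with disjoint exactly-one groups on which some policy always reaches $Q$ at expected cost at most $2m+1$, while $C_{greedy}\ge m^2/6$ for $\beta=Q/2$.*

Both propositions are proved in Appendix A.

## 6. Conclusion

The comparison made by Chen et al. (2014), between expected coverage and worst-case cost, remains useful well beyond independent labels. Under delta-matroid constraints, the greedy detector loses a factor of at most $\ln\mathsf{OPT}_{wc}+2$ for every prior. This factor is tight for greedy up to an additive constant. It is tight up to a multiplicative constant for every policy limited to polynomially many short oracle calls. The oracle bound does not cover algorithms that read an explicit description of the graph and the constraints, and we leave open whether such algorithms can remove the logarithm in polynomial time.

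## A. Proofs

### A.1. Proof of Lemma 2

We maintain a minor of the matroid, contracting the elements answered "in" and deleting those answered "out". We will never contract a loop or delete a coloop, which gives property 1.

Below, $\mathcal U$ and $\rho$ refer to the current minor. Since $\rho(S)=\operatorname{rank}(\mathcal U)-\operatorname{rank}(\mathcal U\setminus S)$, the function $\rho$ is integer-valued, nondecreasing and supermodular.

**The potential.** Put $L=1+\ln k$ and

$$\sigma(\theta)=L^2\max\{1,ke^{-L\theta}\},\qquad 0\le\theta\le1.$$

This function is continuous and nonincreasing, so there is a finite measure $\mu$ on $[0,1]$ with $\mu([\theta,1])=\sigma(\theta)$. We have $\sigma(\theta)=L^2$ exactly when $\theta\ge1-1/L$. For $0\le\lambda\le1-1/L$,

$$\int_{[\lambda,1]}(\theta-\lambda)\,d\mu=\int_\lambda^1\sigma(\theta)\,d\theta=L(ke^{-L\lambda}-1)+L=\frac{\sigma(\lambda)}L.\tag{A.1}$$

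Define

$$D(\theta)=\max_{S\subseteq\mathcal U}\big[\theta\rho(S)-x(S)\big],\qquad\Phi=\int D\,d\mu.$$

Taking $S=\emptyset$ shows that $\Phi\ge0$. Initially $\Phi=0$, by (4.2). We show by induction that after $t\le k$ answers,

$$\Phi+\sum_{e\text{ in}}1/x_e\le tL.\tag{A.2}$$

This gives property 2.

**The effect of an answer.** Let $e$ be the next element, and define

$$a(\theta)=\max_{S\subseteq\mathcal U-e}\big[\theta\rho(S+e)-x(S)\big],\qquad b(\theta)=\max_{S\subseteq\mathcal U-e}\big[\theta\rho(S)-x(S)\big].$$

Put $\eta=a-b$. Then $\eta\ge0$, $b\ge0$, and

$$D=\max\{b,\ a-x_e\}=b+(\eta-x_e)^+.$$

Contracting $e$ leaves $\rho$ unchanged on subsets of $\mathcal U-e$, so it replaces $D$ by $b$. If $e$ is not a coloop, deleting it replaces $\rho(S)$ by $\rho(S+e)$, and hence $D$ by $a$. Consequently:

- answering "in" lowers $\Phi$ by $J:=\int(\eta-x_e)^+d\mu$, and $J\le\Phi$;
- answering "out" to a non-coloop raises $\Phi$ by $\int\min\{\eta,x_e\}\,d\mu$.

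**A growth property.** We claim that

$$\eta(\theta)>0\ \text{ and }\ \theta'>\theta\quad\Longrightarrow\quad\eta(\theta')\ge\eta(\theta)+\theta'-\theta.\tag{A.3}$$

Let $S$ attain $a(\theta)$, and let $W$ attain $b(\theta')$. If $\rho(S+e)=\rho(S\cap W)$, then the set $S\cap W$ shows that $b(\theta)\ge a(\theta)$, contrary to $\eta(\theta)>0$. So integrality and supermodularity give

$$\rho((S\cup W)+e)-\rho(W)\ \ge\ \rho(S+e)-\rho(S\cap W)\ \ge\ 1.$$

Now use $S\cup W$ as a candidate for $a(\theta')$ and $S\cap W$ as a candidate for $b(\theta)$:

$$\begin{aligned}a(\theta')+b(\theta)&\ge\theta'\rho((S\cup W)+e)+\theta\rho(S\cap W)-x(S)-x(W)\\&\ge a(\theta)+b(\theta')+(\theta'-\theta)\big[\rho((S\cup W)+e)-\rho(W)\big].\end{aligned}$$

The bracket is at least $1$, which proves (A.3).

**The rule.** If $\eta$ vanishes on $[0,1]$, answer "out". A coloop has $\eta(\theta)=\theta$, so this answer is legal, and $\Phi$ does not change. Every loop falls in this case.

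Otherwise, let $\lambda=\inf\{\theta\in[0,1]:\eta(\theta)>0\}$. Answer "out" if $x_e\sigma(\lambda)<L$, and "in" if not.

We have $\eta=0$ on $[0,\lambda)$, and (A.3) gives $\eta(\theta)\ge\theta-\lambda$ on $[\lambda,1]$. By (A.1),

$$J\ge\int_{[\lambda,1]}(\theta-\lambda-x_e)\,d\mu=\sigma(\lambda)\Big(\frac1L-x_e\Big)\qquad\text{if }\lambda\le1-1/L.\tag{A.4}$$

It remains to check the two answers.

- *The rule answers "out".* If $e$ were a coloop, then $\lambda=0$, and (A.4) would give
$$\Phi\ge J\ge\sigma(0)/L-x_e\sigma(0)>(k-1)L.$$
This contradicts (A.2), since at most $k-1$ answers precede the current one. So the deletion is legal. It raises $\Phi$ by at most $x_e\sigma(\lambda)<L$.

- *The rule answers "in".* Here $x_e\sigma(\lambda)\ge L$, so $x_e>0$. The left side of (A.2) changes by $1/x_e-J$. If $x_e\ge1/L$, this is at most $L$. If $x_e<1/L$, then $\sigma(\lambda)\ge L/x_e>L^2$, so $\lambda<1-1/L$. Now (A.4) gives
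$$J\ge\frac L{x_e}\Big(\frac1L-x_e\Big)=\frac1{x_e}-L,$$
and the change is again at most $L$.

Thus (A.2) is preserved in every case. □

### A.2. Proof of Theorem 6

Normalize $Q=1$. Put $d=4c+1$ and $T=\Lambda_m\ln(1/\beta)$. We let an integer $N$ tend to infinity with all other parameters fixed.

**A reference instance.** For $a,u\in[N]$ and $1\le r\le j\le m$, create a hypothesis $h_{a,u,j,r}$ and a *twin* of it. Thus $n=N^2m(m+1)$.

The voting elements are the matrices $z\in\{0,1\}^{N\times m}$. Element $z$ is adjacent to $h_{a,u,j,r}$ if $z_{a,i}=1$ for some $i$ with $j-r<i\le j$. Otherwise it is adjacent to the twin. Every voting element therefore has degree $n/2$.

The masses form a probability distribution $\nu_0$ under which the entries are independent and $\nu_0(z_{a,i}=0)=2^{-H_i/\Lambda_m}$. Each row is nonzero with probability exactly $\frac12$.

The only constraint on labels is that twins are false. Under the prior $P_0$, the other labels are independent, and $h_{a,u,j,r}$ is false with probability $2^{-1/(rH_j)}$. Call $\{h_{a,u,j,r}:r\le j\}$ the *block* $(a,u,j)$. Each block contains a true hypothesis with probability exactly $\frac12$.

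Consider any policy that makes at most $T$ queries on this instance. When $h_{a,u,j,r}$ is confirmed, mark the entries $(a,i)$ with $j-r<i\le j$. Give entry $(a,i)$ weight $H_i$, and let $W$ be the final marked weight. Given the past, a query raises the marked weight in expectation by at most

$$rH_j\big(1-2^{-1/(rH_j)}\big)\le\ln2.$$

Hence $\mathbb E[W]\le T\ln2$. The voting elements without a confirmed neighbor have total mass $2^{-W/\Lambda_m}$. By (3.1), rejections cover at most $2T/n$ of this mass. Jensen's inequality and $(\ln2)^2<\frac12$ give

$$\mathbb E[1-F]\ge2^{-T\ln2/\Lambda_m}-2T/n\ge\sqrt\beta-o(1).\tag{A.5}$$

**The hidden instances.** For each $Z\subseteq[N]$ of size $d$, modify the reference instance as follows.

- The masses $\nu_Z$ are $\nu_0$ conditioned on an odd number of the rows $a\in Z$ being nonzero.
- The prior $P_Z$ is $P_0$ conditioned on the event that, for every $(a,j)$, an odd number of the blocks $(a,u,j)$ with $u\in Z$ contain a true hypothesis.
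- The family $\mathcal Y_Z$ requires that twins are false and that, for every $(a,j)$, the union of these $d$ blocks contains a true hypothesis.

These are count constraints on disjoint groups, so $\mathcal Y_Z$ is a delta-matroid. Also $P_Z(\mathcal Y_Z)=1$.

To bound the optimum, treat each $a\in Z$ in turn, starting with $j=m$. For $r=1,2,\dots$, query the $d$ hypotheses $h_{a,u,j,r}$ with $u\in Z$, until one is true. Then replace $j$ by $j-r$, and repeat until $j=0$. This takes at most $dm$ queries and covers every voting element whose row $a$ is nonzero. Every element of positive mass has a nonzero row in $Z$. Hence $\mathsf{OPT}_{wc}\le d^2m\le k$.

**Indistinguishability.** Say that $h_{a,u,j,r}$ and its twin *touch* the indices $a$ and $u$. Suppose that no hypothesis in $\mathcal A$ touches some $u_0\in Z$. Then a call on $\mathbf y_{\mathcal A}$ has the same answer in instance $Z$ as in the reference instance, for the following reasons.

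- The covered fraction of a voting element does not depend on its row $u_0$. Under $\nu_0$, that row is nonzero with probability $\frac12$, independently of the others. The parity condition thus leaves the joint law of the other rows unchanged, so $F(\mathbf y_{\mathcal A})$ is the same.
- Given all labels outside the blocks $(a,u_0,j)$, the $Nm$ parity conditions hold with probability $2^{-Nm}$. Hence $P_Z(\mathbf y_{\mathcal A})=P_0(\mathbf y_{\mathcal A})$.
- These untouched blocks can satisfy all the at-least-one constraints. So in both instances, $\mathbf y_{\mathcal A}$ is feasible exactly when it makes no twin true.

Now run an $n^c$-call policy on the reference instance, enforcing its limits on calls and queries. Draw $Z$ uniformly and independently of this run. Call the run *bad* if some oracle call, or the set of all expert queries, touches every index in $Z$. For large $N$, each of these sets touches at most $2n^{1/4}$ indices. Since $N=\Theta(\sqrt n)$, the run is bad with probability at most

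$$(n^c+1)\big(2n^{1/4}/N\big)^d=O(n^{c-d/4})=o(1).$$

For fixed $Z$ and fixed coins of the policy, every run that is not bad has the same probability and the same final coverage in both instances. Since $0\le1-F\le1$, inequality (A.5) shows that the expected uncovered mass on instance $Z$, averaged over $Z$, is at least $\sqrt\beta-o(1)$. The error term does not depend on the policy. For large $N$ the average exceeds $\beta$, so the policy fails on some $Z$. □

### A.3. Proof of Proposition 7

Take a complete binary tree with $2^{k-1}$ leaves. Each non-root node $u$ has a hypothesis $h_u$, and each internal non-root node has a second hypothesis $\bar h_u$.

Require exactly one of the two hypotheses $h_u$ at the children of the root to be true. For each internal non-root node $u$ with children $u0$ and $u1$, require exactly one true hypothesis in $\{h_u,\bar h_u\}$ and exactly one in $\{\bar h_u,h_{u0},h_{u1}\}$. Every hypothesis lies in at most two constraints. The feasible labelings correspond to root-to-leaf paths, with $h_u$ true exactly on the path.

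Let $P$ be uniform, and let a single voting element of mass $Q$ be adjacent to the leaf hypotheses. Binary search locates and confirms the true leaf within $k$ queries.

While $F<Q$, some leaf has positive expected gain and all other hypotheses have none, so greedy queries only leaves. After $t$ queries it has found the true leaf with probability at most $t/2^{k-1}$, and rejections have covered at most $Qt/2^{k-1}$. Expected coverage $Q/2$ therefore requires $t\ge2^{k-3}$. □

### A.4. Proof of Proposition 8

Take $M$ groups, each with one *test*, true with probability $1-1/m$, and $m$ *targets*, each true with probability $1/m^2$. Add a final group of $m^2$ equally likely targets. The groups are independent. A single voting element of mass $Q$ is adjacent to all targets.

A policy can query tests until one is rejected, and then query the targets of that group. If no test is rejected, it queries the final group. It always reaches $Q$. Its expected cost is at most $2m+m^2(1-1/m)^M$, which is at most $2m+1$ for large $M$.

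While $F<Q$, greedy queries only targets. After at most $m^2/2$ rejections, every target has posterior probability at most $2/m^2$. Each rejection covers at most $Q/m^2$. Hence $\mathbb E[F_t]\le3Qt/m^2$ for $t\le m^2/2$, and expected coverage $Q/2$ requires $t\ge m^2/6$. □
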